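# The Cost of Jointly Near-uniform Encoder Outputs in Distributed Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One encoder with private randomness can losslessly compress a discrete memoryless source into a nearly uniform message. This work determines what it costs two separate encoders to do so jointly. The cost is governed by $\sigma^2$, the variance of the part of $\log \mathsf Q(X,Y)$ that is not of the form $a(X)+b(Y)$. Fix an error probability $\varepsilon>0$ and a variational distance $\delta>0$ with $\varepsilon+\delta<1$. For lossless codes with privately randomized encoders, the shortest seed shared with the decoder has length $\sigma\sqrt n\,[\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\delta)]+O(\log n)$, and this length is bounded if $\sigma=0$. If $\sigma>0$, unassisted lossless codes fail at all rates, which rules out an earlier construction based on Gács–Körner common information. The seed can then be replaced by $\Theta(\log n)$ bits of decoder feedback, whereas, for positive pmfs, a deterministic conference between the encoders needs $\Theta(n)$ bits. With $O(\log n)$ bits of feedback, jointly near-uniform outputs are achievable throughout the distributed lossy compression region of every pair of discrete memoryless sources. The lossy problem with no assistance remains open.

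## I. Introduction

Multi-user channel codes are usually analyzed for independent uniform messages, while distributed source encoders observe dependent data. Whether such encoders can deliver messages that are jointly close to uniform in variational distance is therefore a basic question about the interface between source and channel coding.

For one deterministic encoder, optimal lossless compression gives uniformity in normalized divergence [2], but in general not in variational distance [3]. A seed of roughly $\sqrt n$ bits shared with the decoder removes the conflict [4], [5]. So does private randomness, through homophonic coding [6]: the encoder gives each source word a number of messages proportional to its probability and sends one of them at random. Watanabe, Matsumoto and Uyematsu [7] found a related conflict for a Slepian–Wolf (SW) encoder whose output must be independent of the side information. Second-order SW rates without a uniformity constraint are given in [8], [9].

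Vellambi, Kliewer and Bloch [1] posed the two-encoder problem. They proposed a code for sources with non-trivial Gács–Körner common information and left the other sources open. We show that a different quantity, the *interaction variance* $\sigma^2$ of Definition 1, governs the lossless problem. In the first three results below, the encoders may randomize privately, and the error probability and the distance from uniform are fixed positive numbers with sum less than one.

- *Seed:* We determine the shortest seed for lossless coding, up to $O(\log n)$, for every source. The converse holds at all rates, and it allows unlimited common randomness between the encoders provided that the decoder also recovers it. It implies that the SW code constructed in [1] fails whenever $\sigma>0$.
- *Conference:* If $\sigma>0$ and the pmf is positive on each Gács–Körner component, a deterministic conference of $o(n)$ bits does not change the leading term of the seed length.
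- *Feedback:* If $\sigma>0$, then $\Theta(\log n)$ bits of decoder feedback are necessary and sufficient to replace the seed.
- *Distributed lossy compression:* With $O(\log n)$ bits of feedback, deterministic encoders achieve jointly near-uniform outputs at no cost in rate or distortion. No common information is needed.

We do not settle the question of [1] in its original form, in which there is no seed or feedback but a constant fraction of the source may be lost. Our converse invalidates the proofs of Theorems 2 and 3 of [1] without disproving their statements. That question should therefore be regarded as open for sources with common information as well. The Wyner–Ziv theorem of [1] is not affected.

The converses rest on a Berry–Esseen theorem that holds uniformly over everything the two encoders can add to $\log \mathsf Q^{\otimes n}(X^n,Y^n)$: a Gaussian term of variance $n\sigma^2$ always survives. Its form is modeled on Hájek's convolution theorem [10], and the same projected variance appears in estimation with known marginals [11]. The conference bound also uses an inequality of Hadar, Liu, Polyanskiy and Shayevitz [12]. The codes combine homophonic coding with random binning [13], incremental transmission [14], and confirmation of tentative decisions as in [15].

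Section II fixes notation and Section III defines the codes. Section IV states and proves the theorems, using lemmas collected in Section V.

## II. Notation

All alphabets are finite, and logarithms are to base two. The pairs $(X_i,Y_i)$ are i.i.d. with pmf $\mathsf Q$, whose marginals are positive. The Gács–Körner variable $U$ is the connected component containing $(X,Y)$ in the bipartite graph $\mathsf{supp}(\mathsf Q)$. It is a function of $X$ and also of $Y$. We call $\mathsf Q$ *block-positive* if every component is a complete bipartite graph. Positive pmfs are block-positive.

The standard normal distribution function is $\Phi$. We write
$$\mathbb V(p,q)=\tfrac12\sum_m|p(m)-q(m)|,$$
which is half the quantity used in [1]. The letter $C$ denotes constants that depend only on $\mathsf Q$. Constants in $O(\cdot)$ may depend on all fixed parameters.

## III. Problem Definition

**Definition 1.** The *interaction variance* of $\mathsf Q$ is
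$$\sigma^2=\min_{a,b}\ \operatorname{Var}\big[\log \mathsf Q(X,Y)-a(X)-b(Y)\big].$$

Orthogonal projection in $L^2(\mathsf Q)$ gives, on the support of $\mathsf Q$,
$$\log \mathsf Q(x,y)=-H(X,Y)+\alpha(x)+\beta(y)+\varphi(x,y),\tag{1}$$
where $\mathbb E\alpha=\mathbb E\beta=0$, $\mathbb E[\varphi|X]=\mathbb E[\varphi|Y]=0$ and $\mathbb E\varphi^2=\sigma^2$. We set
$$F_n=\sum_{i=1}^n\varphi(X_i,Y_i).$$

Thus $\sigma=0$ exactly when $\mathsf Q(x,y)$ factors into a function of $x$ and a function of $y$ on its support. This holds whenever the support graph has no cycle, as for the input and output of a Z-channel. Every dependent pair with a positive pmf has $\sigma>0$. For a doubly symmetric binary source with crossover probability $p$,
$$\sigma^2=p(1-p)\log^2\frac{1-p}{p}.$$
Appending an independent common variable to both sources does not change $\sigma$.

**Definition 2.** A *lossless code with a $k$-bit seed* uses random variables $S,\Omega_0,\Omega_x,\Omega_y$ that are independent of each other and of the sources. The seed $S$ takes at most $2^k$ values. The encoders share a variable $W=w(U^n,\Omega_0)$ and send
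$$M_x=f_X(X^n,S,W,\Omega_x),\qquad M_y=f_Y(Y^n,S,W,\Omega_y).$$
With $M=(M_x,M_y)$ and a decoder $g$, define
$$P_e=\mathbb P[g(M,S)\ne(X^n,Y^n,W)],\qquad \Delta=\mathbb V\big(P_M,\mathsf{unif}(\mathcal M_x\times\mathcal M_y)\big).$$
Let $k^*(n,\varepsilon,\delta)$ be the least integer $k\ge0$ for which some code, with message alphabets of any size, has $P_e\le\varepsilon$ and $\Delta\le\delta$.

The variable $W$ is common randomness that the decoder must recover. Allowing it strengthens the converse, and our codes do not use it. A key that stays hidden from the decoder is covered by counting it as part of $S$.

**Definition 3.** A code may be assisted in either of two further ways.

- In a *$c$-bit conference*, the encoders first run a deterministic interactive protocol of $c$ bits on the inputs $(X^n,S,W)$ and $(Y^n,S,W)$. Both may use the transcript. The decoder does not see it.
- With *$f$ bits of feedback*, $M_x$ and $M_y$ are bit strings of fixed lengths, sent one bit per slot on a fixed schedule. Before each slot the decoder broadcasts a symbol, possibly silence, determined by $S$ and the bits received so far. The whole broadcast sequence takes at most $2^f$ values, so the timing of the feedback is charged.

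**Definition 4.** Fix bounded distortion measures for $X$ and $Y$. A tuple $(R_x,R_y,D_x,D_y)$ is in the *distributed lossy compression region* if, for every $\eta>0$, some unassisted deterministic block code has rates at most $R_x+\eta$ and $R_y+\eta$, and expected per-letter distortions at most $D_x+\eta$ and $D_y+\eta$.

We treat rates as upper bounds and measure uniformity on the alphabets that the code uses. This convention is needed because a deterministic encoder cannot have a nearly uniform output at a rate above the entropy of its source.

## IV. Main Results

### A. Near-uniform Slepian–Wolf Coding with a Seed

**Theorem 1.** *Let $X$ and $Y$ be dependent, and let $\varepsilon,\delta>0$ satisfy $\varepsilon+\delta<1$. If $\sigma>0$, then*
$$k^*(n,\varepsilon,\delta)=\sigma\sqrt n\,\big[\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\delta)\big]+O(\log n),\tag{2}$$
*and every code of Definition 2 with $n\ge2$ satisfies*
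$$P_e+\Delta\ge1-C\,\frac{k+\log n}{\sqrt n}.\tag{3}$$
*If $\sigma=0$, then $k^*(n,\varepsilon,\delta)=O(1)$. In both cases the upper bound is attained with rates tending to any prescribed pair with $R_x+R_y=H(X,Y)$ and $H(X|Y)<R_x<H(X)$.*

Independent sources need no seed, since each encoder can use its own homophonic code.

*Proof of the converse:* Let $q=q_xq_y$ be the uniform pmf on the message pairs, and define
$$T=\log\frac{P(M,X^n,Y^n,W\mid S)}{q(M)}.$$
For every $\gamma>0$,
$$\mathbb P[T\le-\gamma]\le P_e+2^{-\gamma},\qquad \mathbb P[T>k+2\gamma]\le\Delta+2^{1-\gamma}.\tag{4}$$

For the first inequality, each pair $(s,m)$ has at most one correctly decoded triple $(x^n,y^n,w)$. If this outcome has $T\le-\gamma$, its probability is at most $2^{-\gamma}P_S(s)q(m)$. Summing over $(s,m)$ gives the bound.

For the second, $P_S(S)\ge2^{-k-\gamma}$ except with probability $2^{-\gamma}$. If this holds and $T>k+2\gamma$, then $M$ lies in $\mathcal E=\{m:P_M(m)>2^\gamma q(m)\}$. Since $q(\mathcal E)\le2^{-\gamma}$, we have $P_M(\mathcal E)\le\Delta+2^{-\gamma}$. Neither argument uses the structure of the encoders, so (4) also holds with a conference or feedback.

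We now use the fact that the encoders are separate:
$$T=\log \mathsf Q^{\otimes n}(X^n,Y^n)+\log\frac{P(W|U^n)\,P(M_x|X^n,S,W)}{q_x(M_x)}+\log\frac{P(M_y|Y^n,S,W)}{q_y(M_y)}.\tag{5}$$
Once $(S,\Omega_0,\Omega_x,\Omega_y)$ is fixed, the second term is a function of $X^n$ and the third is a function of $Y^n$. By (1), $T=F_n+Z$, where $Z$ has the form required by Lemma 1. That lemma replaces $F_n$ by a Gaussian variable independent of $Z$.

Take $\gamma=\frac12\log n$, and put
$$e(z)=\Phi\Big(\frac{-\gamma-z}{\sigma\sqrt n}\Big),\qquad v=\frac{k+3\gamma}{\sigma\sqrt n},\qquad \psi(e)=1-\Phi\big(\Phi^{-1}(e)+v\big).$$
Lemma 1 and (4) give
$$\mathbb E\,e(Z)\le P_e+\frac{C}{\sqrt n},\qquad \mathbb E\,\psi(e(Z))\le\Delta+\frac{C}{\sqrt n}.\tag{6}$$
Since $e+\psi(e)\ge1-v/\sqrt{2\pi}$, adding these inequalities proves (3).

The derivative $\psi'(e)=-\exp(-v\Phi^{-1}(e)-v^2/2)$ is negative and increasing, so $\psi$ is decreasing and convex. If $P_e\le\varepsilon$ and $\Delta\le\delta$, Jensen's inequality and (6) yield $\delta+C/\sqrt n\ge\psi(\varepsilon+C/\sqrt n)$ for large $n$. Equivalently,
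$$v\ge\Phi^{-1}(1-\varepsilon-C/\sqrt n)+\Phi^{-1}(1-\delta-C/\sqrt n).$$
This is the lower bound in (2).

*Proof of achievability:* Each encoder first cancels its own term in (1). Let $\nu=\lceil n^{2/3}\rceil$. The $X$-encoder forms $\tilde X$ by appending to $X^n$ a string of
$$\nu+\Big\lfloor\sum_i\alpha(X_i)\Big\rfloor$$
private fair bits, with this number clipped to $[0,2\nu]$. The $Y$-encoder forms $\tilde Y$ in the same way from $\beta$. Let $p$ be the pmf of $(\tilde X,\tilde Y)$, and let $H_n=nH(X,Y)+2\nu$. By Hoeffding's inequality, clipping has probability $o(1/n)$. When neither encoder clips,
$$H_n-F_n-2\le-\log p(\tilde X,\tilde Y)\le H_n-F_n.\tag{7}$$

For a constant $\kappa$ chosen below, put $z_\varepsilon=\Phi^{-1}(1-\varepsilon+\kappa/\sqrt n)$, and define $z_\delta$ likewise. For $0<\gamma\le\log n$, set
$$L=\lfloor H_n-\sigma\sqrt n\,z_\delta-2-\gamma\rfloor,\qquad k=\lceil\sigma\sqrt n\,(z_\varepsilon+z_\delta)+2\gamma+3\rceil.$$
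Let $L_x=\lfloor nR_x\rfloor$ and $L_y=L-L_x=nR_y+o(n)$.

The encoders hash $\tilde X$ to $L_x+k$ bits and $\tilde Y$ to $L_y$ bits. The $X$-encoder adds a uniform $k$-bit seed, modulo two, to its last $k$ bits. Those bits are then uniform and independent of the rest of the output, and the decoder can remove the seed from them.

We apply Lemma 4. Its conditions on marginal and conditional probabilities fail with exponentially small probability, because $H(X|Y)<R_x<H(X)$, $H(Y|X)<R_y<H(Y)$, and only $o(n)$ bits were appended. By (7), in the absence of clipping, the remaining condition for decoding holds when $F_n\ge-\sigma\sqrt n\,z_\varepsilon$. The remaining condition for uniformity holds when $F_n\le\sigma\sqrt n\,z_\delta$. Averaging over the hash functions,
$$\begin{aligned}\mathbb EP_e&\le\mathbb P[F_n<-\sigma\sqrt n\,z_\varepsilon]+3\cdot2^{-\gamma}+o(1/n),\\ \mathbb E\Delta&\le\mathbb P[F_n>\sigma\sqrt n\,z_\delta]+2^{-\gamma/2}+o(1/n).\end{aligned}\tag{8}$$

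To meet both bounds with one code, draw $n'=2^{\lceil\log n\rceil}$ independent hash functions for each encoder. Each encoder privately picks one of its functions uniformly and appends the index to its output. The resulting $P_e$ and $\Delta$ are averages over the $n'^2$ pairs of functions. Terms with no index in common are independent, so each average has variance at most $1/(2n)$. By Chebyshev's inequality, some realization exceeds neither bound in (8) by more than $2/\sqrt n$.

If $\sigma>0$, take $\gamma=\log n$. The Berry–Esseen theorem then gives $P_e\le\varepsilon$ and $\Delta\le\delta$ for a sufficiently large $\kappa$ and all large $n$. If $\sigma=0$, then $F_n=0$ and the two probabilities in (8) vanish, so a constant $\gamma$ suffices. ∎

The converse used only that $q$ is a product pmf. It therefore remains valid when $\Delta$ is replaced by $\mathbb V(P_M,P_{M_x}P_{M_y})$, so independence of the outputs is already as costly as joint uniformity.

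**Corollary 1.** *If $\sigma>0$, the encoders constructed in the proof of [1, Theorem 2] have $\liminf_n(P_e+\Delta)\ge1$, for every choice of codebooks, rates and decoder.*

*Proof:* That construction uses three disjoint blocks of extra source letters. The first block and $U^n$ determine an index $I$, which both encoders know and the $Y$-encoder transmits. Each of the other two blocks is used by only one encoder. Take the three blocks as $\Omega_0,\Omega_x,\Omega_y$ and take $W=I$. This is a code of Definition 2 with $k=0$, so (3) applies. ∎

The corollary applies, for example, to a dependent doubly symmetric binary source of positive pmf with a common fair bit appended. The gap in [1] lies in the decoding step. The competing $X$-codewords are drawn conditionally on the same $U$-codeword, so the packing argument needs their rate to be below $I(X;Y|U)$, rather than $I(X;Y)$. The uniformity argument there needs the same rate to exceed $I(X;Y|U)$.

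### B. Near-uniform Slepian–Wolf Coding with a Conference

If the encoders knew $F_n$, they could cancel it as they cancel $\alpha$ and $\beta$. The next result shows that a short conference cannot achieve this.

**Theorem 2.** *Let $\mathsf Q$ be block-positive with $\sigma>0$, and let $\varepsilon,\delta>0$ satisfy $\varepsilon+\delta<1$. Lossless codes with a deterministic conference of $o(n)$ bits, no feedback, $P_e\le\varepsilon$ and $\Delta\le\delta$ have*
$$k\ge\sigma\sqrt n\,\big[\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\delta)\big]-o(\sqrt n).$$
*With no seed, the shortest deterministic conference that achieves $(\varepsilon,\delta)$ has $\Theta(n)$ bits.*

*Proof:* The transcript is a function of $(X^n,Y^n,S,W)$. Hence (5) holds with the transcript added to the conditioning of $M_x$ and $M_y$. Again $T=F_n+Z$, where $Z$ is a sum of two terms, each known to one encoder after the conference. Lemma 2 gives (6) with $o(1)$ in place of $C/\sqrt n$, and the rest of the converse is unchanged. The argument applies along any subsequence of blocklengths, so $k=0$ forces a conference of $\Omega(n)$ bits.

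For the upper bound, the $X$-encoder gives $X^n$ to the $Y$-encoder and sends nothing to the decoder. The $Y$-encoder applies a homophonic code to $(X^n,Y^n)$, over an alphabet large enough that rounding contributes at most $\delta$ to $\Delta$. ∎

### C. Near-uniform Slepian–Wolf Coding with Feedback

A decoder able to randomize could send a seed of order $\sqrt n$ to the encoders. Exponentially less feedback suffices.

**Theorem 3.**

*(a) Let $\mathsf Q$ be arbitrary, let $(R_x,R_y)$ be in the SW region, and fix $\eta>0$. For all large $n$ there is a lossless code with private randomness, no seed, $O(\log n)$ bits of feedback, rates at most $R_x+\eta$ and $R_y+\eta$, and $P_e+\Delta\le\eta$.*

*(b) Let $\sigma>0$ and $\varepsilon+\delta<1$. Every lossless code with a $k$-bit seed, $f$ bits of feedback, no conference, $P_e\le\varepsilon$ and $\Delta\le\delta$ satisfies*
$$f+\log(k+1)\ge\tfrac12\log n-O(1).$$

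*Proof:* (a) Suppose that each of $A_1,\dots,A_r$ is known to one encoder. Apply Lemma 3 with parameter $\xi$ in $r$ consecutive stages, with fresh private randomness in each. Stage $j$ conveys $A_j$, has output $M_j$, and uses the side information
$$B_j=(A_1,\dots,A_{j-1},M_1,\dots,M_{j-1}).$$

Assume first that the decoder is given $B_j$. The earlier outputs depend only on the earlier variables and on private randomness. The information density in the lemma is therefore
$$\imath_j=-\log P(A_j|A_1,\dots,A_{j-1}).$$
Choose $\ell_j$ with $\mathbb P[\imath_j>\ell_j]\le\xi$. Then the error probability $e_j$ and the distance $\Delta_j$ of stage $j$ satisfy $e_j+\Delta_j\le2\xi$. By the triangle inequality, $(M_1,\dots,M_r)$ is within $\sum_j\Delta_j$ of uniform.

The actual decoder uses its own estimates in $B_j$. The two systems coincide unless some stage errs, so
$$P_e+\Delta\le\sum_j(2e_j+\Delta_j)\le4r\xi.\tag{9}$$

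The pair $(R_x,R_y)$ dominates a convex combination of the two SW corner points. Split the block in the corresponding proportion, as $X^n=(X',X'')$ and $Y^n=(Y',Y'')$, and take
$$(A_1,A_2,A_3,A_4)=(Y',X',X'',Y'').$$
By the law of large numbers, $\ell_j=\lceil\mathbb E\imath_j+n\xi\rceil$ is admissible for large $n$. Each stage uses $O(\log n)$ bits of feedback. A small $\xi$ gives the claim.

(b) For each possible broadcast sequence $\theta$, consider the code without feedback whose encoders act as if they receive $\theta$. Run it on the same sources and randomness, and let $T_\theta$ be its variable (5).

Suppose that $(m,s)$ produces the broadcast sequence $\theta$. By induction over the slots, when $S=s$ the actual code outputs $m$ exactly when the $\theta$-code does. Thus $T=T_\theta$ whenever $\theta$ is the actual sequence. By (4), a union bound and Lemma 1,
$$1-\varepsilon-\delta-3\cdot2^{-\gamma}\le\sum_\theta\mathbb P[-\gamma<T_\theta\le k+2\gamma]\le2^f\,\frac{C(k+3\gamma+1)}{\sqrt n}.$$
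Choose a constant $\gamma$ that makes the left side positive. ∎

### D. Near-uniform Distributed Lossy Compression with Feedback

We use the concatenation idea of [1], which needs no formula for the rate region, with Lemma 3 supplying the inner code.

**Theorem 4.** *Let $\mathsf Q$ be arbitrary, let $(R_x,R_y,D_x,D_y)$ be in the distributed lossy compression region, and fix $\eta>0$. For all large $n$ there is a code with deterministic encoders, no seed and $O(\log n)$ bits of feedback, whose rates and distortions exceed $(R_x,R_y,D_x,D_y)$ by at most $\eta$, and for which $\Delta\le\eta$.*

*Proof:* Take an ordinary code of some blocklength $n_0$ that meets the four targets within $\eta/2$. Let $\mathring X$ and $\mathring Y$ be its outputs. Run it on $N$ blocks, and apply the staged scheme of Theorem 3(a) to $A_1=\mathring Y^N$ and $A_2=\mathring X^N$, with
$$\ell_1=\lceil N(H(\mathring Y)+\xi)\rceil,\qquad \ell_2=\lceil N(H(\mathring X|\mathring Y)+\xi)\rceil.$$
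By (9), for large $N$ the probability of error in recovering the outer messages, plus $\Delta$, is at most $8\xi$. The rates and distortions exceed those of the outer code by $O(\xi)$.

It remains to remove the private randomness. Apply the last assertion of Lemma 3 with $t=\lceil2N\xi\rceil+1$. Except with probability $O(\xi)$, each encoder needs only a uniform variable on a set of size $2^{4N\xi+O(1)}$. If it runs out of random bits, it sends zeros.

By Lemma 6, the $X$-encoder can generate this variable, up to vanishing variational distance, from $\lceil5N\xi/H(X)\rceil$ further source letters. The $Y$-encoder does the same, with $H(Y)$ in place of $H(X)$, at disjoint time indices. The two variables are then independent of each other and of the coded blocks. An encoder whose source is constant sends nothing and needs no randomness.

Given $n$, take the largest $N$ for which all these letters fit. The extra letters and the $O(1)$ leftover letters are reconstructed arbitrarily, which adds $O(\xi)$ to each distortion. A small $\xi$ completes the proof. ∎

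## V. Required Results

**Lemma 1.** *Let $\sigma>0$. For every $n$ and all real functions $a$ on $\mathcal X^n$ and $b$ on $\mathcal Y^n$, the variable $Z=a(X^n)+b(Y^n)$ satisfies*
$$\sup_t\big|\mathbb P[F_n+Z\le t]-\mathbb P[G_n+Z\le t]\big|\le\frac{C}{\sqrt n},\tag{10}$$
*where $G_n\sim\mathcal N(0,n\sigma^2)$ is independent of $Z$. The same holds if the pair $(a,b)$ is random and independent of the sources.*

*Proof:* The random case follows by conditioning, so fix $a$ and $b$. We compare characteristic functions at frequencies $0<|\tau|\le\tau_0$, where $\tau_0$ is small and depends only on $\mathsf Q$.

*Step 1: one letter.* For each value $u$ of $U$, consider the bilinear form
$$K_u(\tau)[g_1,g_2]=\mathbb E\big[g_1(X)g_2(Y)e^{i\tau\varphi(X,Y)}\,\big|\,U=u\big]$$
on $L^2(\mathsf Q_{X|u})\times L^2(\mathsf Q_{Y|u})$. Write it as a matrix in real orthonormal bases whose first elements are the constant function $1$. Then
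$$K_u(0)=\begin{pmatrix}1&0\\0&B_u\end{pmatrix}.$$
The norm of $B_u$ is the maximal correlation within component $u$. It is less than one, because equality in the Cauchy–Schwarz inequality would give a nonconstant common function on a connected graph [16]. Let $\rho=\max_u\|B_u\|<1$.

The top-left entry of $K_u(\tau)$ is
$$\chi_u(\tau)=1-\tfrac12\tau^2\,\mathbb E[\varphi^2|U=u]+O(|\tau|^3).$$
The other entries of its first row and column are $O(\tau^2)$, since $\mathbb E[\varphi|X]=\mathbb E[\varphi|Y]=0$. Consequently the matrix
$$E_u=K_u(\tau)/\chi_u(\tau)-K_u(0)$$
has top-left entry zero, off-diagonal blocks of norm at most $C_1\tau^2$, and bottom-right block of norm at most $C_1|\tau|$, for a constant $C_1$.

A matrix with top-left entry $1$, off-diagonal blocks of norm at most $s$, and bottom-right block of norm at most $\rho'<1$ has norm at most
$$\left\|\begin{pmatrix}1&s\\s&\rho'\end{pmatrix}\right\|\le1+\frac{s^2}{1-\rho'}.$$
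Choose $c_1>0$ with $c_1C_1\le(1-\rho)/2$ and $2c_1^2C_1^2/(1-\rho)\le\sigma^2/8$, and take $\tau_0<c_1$. For every complex $z$ with $|z|\le c_1/|\tau|$, we obtain
$$\|K_u(0)+zE_u\|\le1+\sigma^2\tau^2/8.\tag{11}$$

*Step 2: $n$ letters.* Condition on $U^n=u^n$, and define the polynomial
$$\Psi(z)=\Big(\bigotimes_{j=1}^n\big(K_{u_j}(0)+zE_{u_j}\big)\Big)\big[e^{i\tau a},e^{i\tau b}\big].$$
Both arguments have norm one, and operator norms multiply under tensor products. By (11), $|\Psi(z)|\le e^{n\sigma^2\tau^2/8}$ on the disc of radius $c_1/|\tau|>1$. The Schwarz lemma, applied to $\Psi-\Psi(0)$, gives
$$|\Psi(1)-\Psi(0)|\le(2/c_1)\,|\tau|\,e^{n\sigma^2\tau^2/8}.\tag{12}$$
With $\Xi=\prod_j\chi_{U_j}(\tau)$, these two values satisfy
$$\Psi(0)=\mathbb E[e^{i\tau Z}|U^n],\qquad \Xi\,\Psi(1)=\mathbb E[e^{i\tau(F_n+Z)}|U^n].$$

*Step 3: averaging over $U^n$.* Let $\chi=\mathbb E\chi_U(\tau)$. For small $\tau_0$,
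$$|\chi|^2\le\mathbb E|\chi_U|^2\le e^{-\sigma^2\tau^2/2},\qquad \operatorname{Var}\chi_U\le C\tau^4,\qquad |\chi-e^{-\sigma^2\tau^2/2}|\le C|\tau|^3.$$
It follows that $\mathbb E|\Xi|\le e^{-n\sigma^2\tau^2/4}$. The inequality $|s^n-t^n|\le n|s-t|\max(|s|,|t|)^{n-1}$ also gives
$$\mathbb E|\Xi-\chi^n|^2=(\mathbb E|\chi_U|^2)^n-|\chi|^{2n}\le Cn\tau^4e^{-n\sigma^2\tau^2/2},$$
$$|\chi^n-e^{-n\sigma^2\tau^2/2}|\le Cn|\tau|^3e^{-n\sigma^2\tau^2/4}.$$
Combining these bounds with (12) and $|\Psi(0)|\le1$,
$$\big|\mathbb Ee^{i\tau(F_n+Z)}-\mathbb Ee^{i\tau(G_n+Z)}\big|\le C\big(|\tau|+\sqrt n\,\tau^2+n|\tau|^3\big)e^{-n\sigma^2\tau^2/8}.\tag{13}$$

*Step 4: smoothing.* The variables $F_n+Z$ and $G_n+Z$ have the same mean, and the second has a density bounded by $d=(2\pi n\sigma^2)^{-1/2}$. Esseen's inequality [17, Section XVI.3] bounds the left side of (10) by
$$\frac1\pi\int_{-\tau_0}^{\tau_0}\frac{\big|\mathbb Ee^{i\tau(F_n+Z)}-\mathbb Ee^{i\tau(G_n+Z)}\big|}{|\tau|}\,d\tau+\frac{24d}{\pi\tau_0}.$$
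By (13), this is at most $C/\sqrt n$. ∎

**Lemma 2.** *Let $\mathsf Q$ be block-positive with $\sigma>0$. Let $\Pi$ be the transcript of a protocol of $o(n)$ bits between parties holding $X^n$ and $Y^n$, and let $Z=a(X^n,\Pi)+b(Y^n,\Pi)$. The protocol and the functions may depend on randomness independent of the sources. Then the left side of (10) tends to zero.*

*Proof:* Fix $h\in\mathbb R$, and let $\mathsf Q_h=\mathsf Q\cdot(1+h\varphi/(\sigma\sqrt n))$, which is a pmf for large $n$. Write $\mathbb P_h$ for probabilities when the source is $\mathsf Q_h$. We first show that, for any thresholds $t_n$,
$$\mathbb P_h[Z\le t_n]-\mathbb P_0[Z\le t_n]\to0.\tag{14}$$

Make all the randomness public. Given it and $\Pi$, both parties can sort the at most $|\mathcal X|^n$ values of $a(\cdot,\Pi)$. The first party knows the rank of its own value. The second knows how many values are at most $t_n-b(Y^n,\Pi)$. Deciding whether $Z\le t_n$ thus amounts to comparing two integers of $O(n)$ bits. Binary search for their first differing bit, with random parity checks as equality tests, does this with $O(\log^2n)$ bits and error probability at most $1/n$.

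Next we simulate $\mathsf Q_h$ from correlated signs. The matrix $\mathsf Q\varphi$ has zero row and column sums. By block-positivity it can be written as $\sum_jw_jD_j$, with $w_j>0$. Here each $D_j$ is a matrix of the form
$$(\mathbf e_x-\mathbf e_{x'})(\mathbf e_y-\mathbf e_{y'})^{\mathsf T}$$
whose four nonzero cells lie in the support. Let $P_j$ be the uniform pmf on those cells, and choose $\mu>0$ with $\mu\sum_jw_jP_j\le\mathsf Q$.

For each letter, public coins select $j$ with probability $\mu w_j$. The parties then map a pair of uniform signs of correlation $\varrho$ to $\{x,x'\}$ and $\{y,y'\}$, which gives the pmf $P_j+\varrho D_j/4$. With the remaining probability, they draw the pair publicly from the normalized remainder $\mathsf Q-\mu\sum_jw_jP_j$. The overall pmf is $\mathsf Q+(\mu\varrho/4)\mathsf Q\varphi$. It equals $\mathsf Q$ for $\varrho=0$, and $\mathsf Q_h$ for $\varrho=4h/(\mu\sigma\sqrt n)$.

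By Lemma 5, the divergence between the two laws of the extended transcript is at most $\varrho^2\cdot o(n)=o(1)$. Pinsker's inequality proves (14).

Suppose now that the lemma fails along some thresholds. Absorb them into $a$, so that $t=0$. Pass to a subsequence on which $(F_n,Z)/(\sigma\sqrt n)$ converges in law on $\mathbb R\times[-\infty,\infty]$, say to $(G,Z_\infty)$. Here $G$ is standard normal.

The likelihood ratio of $\mathsf Q_h^{\otimes n}$ to $\mathsf Q^{\otimes n}$ is
$$\exp\big(hF_n/(\sigma\sqrt n)-h^2/2+o_{\mathbb P}(1)\big).$$
Its second moment is $(1+h^2/n)^n\le e^{h^2}$, so it is uniformly integrable. Hence (14) implies
$$\mathbb E\big[e^{hG}\mathbf 1\{Z_\infty\le z\}\big]=e^{h^2/2}\,\mathbb P[Z_\infty\le z]$$
for all real $h$ and every real continuity point $z$. By uniqueness of Laplace transforms, $G$ and $Z_\infty$ are independent. In particular $\mathbb P[G+Z_\infty=0]=0$. Both probabilities in (10) therefore converge to $\mathbb P[G+Z_\infty\le0]$, a contradiction. ∎

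**Lemma 3.** *For every $\xi>0$ there is an integer $c_\xi$ with the following property. Let an encoder observe $A$ and a decoder observe $B$, with any joint pmf, and let $\imath=-\log P(A|B)$. For every integer $\ell\ge1$ there is a privately randomized code with an output $M$ of $\ell+c_\xi$ bits and at most $c_\xi\log(\ell+1)$ bits of feedback, which may depend on $B$, such that*
$$\mathbb P[\hat A\ne A]+\mathbb V(P_{M,B},\mathsf{unif}\times P_B)\le\xi+\mathbb P[\imath>\ell].$$
*The encoder uses one uniform variable, on a set whose size depends only on $\xi$, and some fair bits. For every integer $t>0$, the number of fair bits is at most $2t+c_\xi$, except with probability $\mathbb P[\hat A\ne A]+\mathbb P[\imath<\ell-t]+2^{c_\xi-t}$.*

*Proof:* A random hash bit is nearly uniform as long as no candidate for $A$ has much posterior probability. The decoder therefore asks about each candidate as soon as its probability crosses a small threshold.

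Fix $\lambda\in(0,1/2]$, positive integers $J$ and $s$, and a power of two $N\ge2$. Draw independent, uniformly random functions
$$h_1,\dots,h_{\ell+s}:\mathcal A\to\{0,1\},\qquad g_1,\dots,g_J:\mathcal A\to\{1,\dots,N\}.$$
The decoder maintains the posterior $p$ of $A$. The following steps are repeated.

- *Hash step.* If $\max_ap(a)\le\lambda$, the decoder is silent and the encoder sends the next bit $h_i(A)$. If no hash function remains, the procedure stops with a failure.
- *Test step.* Otherwise, let $a^*$ be a most likely value and $g_j$ the next test function. Put $\pi=p\{a:g_j(a)=g_j(a^*)\}$. The decoder broadcasts $g_j(a^*)$ and an integer $r\in[1,N-1]$ with $|r/N-\pi|\le1/N$. If $g_j(A)=g_j(a^*)$, the encoder sends a uniform element of $\{1,\dots,r\}$, and the procedure stops with $\hat A=a^*$. If not, it sends a uniform element of $\{r+1,\dots,N\}$. After $J$ negative answers, the procedure stops with a failure.

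The encoder knows when the procedure has stopped, and it fills the remaining slots with fair bits. The decoder stays silent after any history of probability zero. At most $\ell+s+J\log N$ slots are used before stopping. There are at most $J$ broadcasts, each specified by a slot and two numbers no larger than $N$. Thus the bounds on length and feedback hold with a constant that depends only on $J,N,s$.

The posterior is always $P(\cdot|B)$ restricted to the values consistent with the replies, and renormalized. Hence $\omega=p(A)$, the posterior probability of the true value, never decreases.

*Error.* Each test is positive with conditional probability $\pi>\lambda$, so $J$ negative answers have probability at most $(1-\lambda)^J$. A positive answer with $a^*\ne A$ has total probability at most $J/N$.

If the hash functions run out, then $\omega\le1/2$. In that case the values $a\ne A$ that agree with $A$ under all $\ell+s$ hashes have total mass at least $P(A|B)$ under $P(\cdot|B)$. Given $(A,B)$, Markov's inequality bounds the probability of this event by $2^{\imath-\ell-s}$. The average error probability is therefore at most
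$$(1-\lambda)^J+J/N+2^{-s}+\mathbb P[\imath>\ell].\tag{15}$$

*Uniformity.* We apply the chain rule to the divergence, in nats, of $M$ from uniform, given $B$ and the functions. Each term is bounded by the corresponding $\chi^2$-divergence. Padding contributes nothing. A test contributes at most
$$\frac{(\pi-r/N)^2}{(r/N)(1-r/N)}\le\frac2N.$$
Hash step $i$ contributes at most $\big(\sum_ap(a)(-1)^{h_i(a)}\big)^2$. Since $h_i$ is independent of everything preceding that step, the conditional mean of this quantity is $\sum_ap(a)^2$, which is also the conditional mean of $\omega$. It remains to bound the expected sum of $\omega$ over the hash steps, with $\omega$ evaluated before each step.

Every hash step has $\omega\le\lambda$. Say that it lies in band $j\ge0$ if
$$\Lambda_j\le1/\omega<2\Lambda_j,\qquad \Lambda_j=2^j/\lambda\ge2.$$
Condition on $A$ and on the history before the first hash step in band $j$. The mass of the surviving wrong values, relative to that of $A$, is $1/\omega-1<2\Lambda_j$. The part of this mass that also agrees with $A$ under the next $m$ hashes has expectation at most $2\Lambda_j2^{-m}$. Tests can only remove more of it.

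If the hash step $m$ places later occurs and is still in band $j$, that part is at least $\Lambda_j-1\ge\Lambda_j/2$. By Markov's inequality this has probability at most $4\cdot2^{-m}$. The expected number of hash steps in the band is therefore at most
$$\sum_{m\ge0}\min(1,4\cdot2^{-m})=4.$$
Each of these steps has $\omega\le\lambda2^{-j}$. Summing over $j$ bounds the contribution of all hash steps by $8\lambda$. By Pinsker's inequality, the average variational distance is at most
$$\sqrt{4\lambda+J/N}.\tag{16}$$

Choose $\lambda$, then $J$, and then $N$ and $s$, so that (15) and (16) sum to at most $\xi+\mathbb P[\imath>\ell]$. Fix functions for which the sum of the error probability and the distance is no larger than its average.

*Randomness.* One uniform variable on a set of size $(N!)^J$ supplies all test answers. More than $2t+c_\xi$ padding bits are needed only if the procedure stops within the first $\ell-2t$ slots. For each value of $B$, at most $2^{\ell-2t}$ values can be decoded that early. Those among them with $\imath\ge\ell-t$ have total conditional probability at most $2^{-t}$. This proves the last assertion. ∎

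The next lemma is a standard random-binning estimate (see [13]).

**Lemma 4.** *Let $(A,B)\sim p$. Hash $A$ to $L_x+k$ bits and $B$ to $L_y$ bits with independent, uniformly random functions, and let $\gamma>0$.*

*(i) The average error probability of maximum a posteriori decoding is at most $3\cdot2^{-\gamma}$ plus the probability that one of the following fails:*
$$p(A,B)\ge2^{\gamma-L_x-L_y-k},\qquad p(A|B)\ge2^{\gamma-L_x},\qquad p(B|A)\ge2^{\gamma-L_y}.$$

*(ii) With the last $k$ bits of the first hash omitted, the average distance of the hashes from uniform is at most $2^{-\gamma/2}$ plus the probability that one of the following fails:*
$$p(A,B)\le2^{-\gamma-L_x-L_y},\qquad p(A)\le2^{-\gamma-L_x},\qquad p(B)\le2^{-\gamma-L_y}.$$

*Proof:* (i) At most $1/p(A,B)$ pairs are at least as likely as the true pair. At most $1/p(A|B)$ of them have the true $B$, and at most $1/p(B|A)$ have the true $A$. Apply the union bound separately to the competitors that differ in both coordinates, only in the first, and only in the second.

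(ii) Let $\bar p$ be the restriction of $p$ to the pairs that satisfy all three conditions. Let $\bar p_h$ be its image under the hashes, and $\bar q$ the uniform measure of the same mass. The Cauchy–Schwarz inequality and a count of collisions give
$$\mathbb E\|\bar p_h-\bar q\|_1^2\le2^{L_x}\sum_a\bar p(a)^2+2^{L_y}\sum_b\bar p(b)^2+2^{L_x+L_y}\sum_{a,b}\bar p(a,b)^2\le3\cdot2^{-\gamma}.$$
Restoring the omitted pairs adds at most their total mass to $\mathbb V$. ∎

**Lemma 5** (Hadar, Liu, Polyanskiy and Shayevitz [12]). *Let two parties observe $n$ i.i.d. pairs of uniform signs with correlation $\varrho$, one party seeing the first sign of each pair and the other the second. For an interactive protocol of $c$ bits with public randomness, let $P_\varrho$ be the joint law of the transcript and that randomness. Then $D(P_\varrho\|P_0)\le\varrho^2c$ bits.*

**Lemma 6** (intrinsic randomness [18, Chapter 2]). *If $\limsup_n\frac1n\log N_n<H(X)$, there are maps $\phi_n:\mathcal X^n\to\{1,\dots,N_n\}$ such that the variational distance of $\phi_n(X^n)$ from uniform tends to zero.*
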